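\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[letterpaper,margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{mainproblem}{Main Problem}

\newcommand{\jj}{\mathrm{j}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\Hd}{\breve{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{The Price of Stability in Multivariate Rational Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A univariate rational approximant of a stable transfer function can be stabilized by discarding its unstable poles. When the model depends on parameters, this operation destroys rationality. This paper determines how much parameter degree it costs to have both properties, for scalar models of fixed order and errors measured uniformly over frequencies and parameters. Suppose that a model of order $\nu$ and parameter degree $m$ approximates a stable system within $\varepsilon$, and that its poles, stable or not, have modulus at most $Q$ and distance at least $1/Q$ from the imaginary axis. We construct a stable model of the same order with error at most $(2\nu+2)\varepsilon$ and degree $O(\nu^{15}m\log^2Q)$, independently of $\varepsilon$ and of the number of parameters. The dependence on $m$ and $Q$ is optimal. We exhibit a tunable all-pass filter that an unconstrained model of order $8$ and degree $2m$ fits within $3/\sqrt Q$, whereas stable models of any fixed order need degree $\Omega(m\log^2Q)$ to reach error $1/5$. If stability is imposed through a positive real denominator, or any other parameter-independent convex set of denominators, the same filter requires order $\Omega(Q)$.
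\end{abstract}

\section{Introduction}
Reduced models of linear systems are often obtained by rational approximation of a Transfer Function (TF). If the system depends on design parameters $\vt\in[0,1]^k$, its TF $\Hd(s,\vt)$ is approximated by a function that is rational in the Laplace variable $s$ and in $\vt$ jointly. The Parameterized Sanathanan-Koerner (PSK) iteration \cite{sk,triverio} and the pAAA algorithm \cite{paaa} produce models of this kind. Such a model can be used in time-domain simulation only if it is stable at every parameter value, and neither algorithm ensures this by itself.

Stability constraints have therefore been added to the fitting process. The methods of \cite{zanco,bradde} require a positive real denominator, which is a convex and sufficient condition. Carlucci \cite{carlucci} recently gave a necessary and sufficient criterion for general rational parameterizations, together with a local optimization method. His experiments show a clear gain in accuracy over the positive real approach.

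An exact criterion makes every stable model of a given complexity admissible. It does not tell whether any of these models is accurate. Without parameters this is not a concern: dropping the unstable partial fractions of an approximant of order $\nu$ multiplies its uniform error by at most $2\nu+1$. With parameters, the stable and unstable poles may be branches of a single algebraic function of $\vt$, and a rational model cannot keep some branches exactly while dropping the others.

We show that this obstruction has a definite cost. A stable system can be approximated to arbitrary accuracy by an unconstrained model of fixed complexity while being out of reach of all stable models of any prescribed complexity. We then show that, at fixed order, the cost is precisely a squared logarithm of the pole margin.

\subsection{Notation and Definitions}
We write $\jj$ for the imaginary unit, $\mathbb{C}_+$ for the open right half-plane, and $\Theta=[0,1]^k$. A polynomial is \emph{Hurwitz} if all its roots have negative real part. A \emph{stable target} is a scalar function $\Hd(s,\vt)$ that, for each $\vt\in\Theta$, is analytic in $\mathbb{C}_+$ and continuous on its closure including infinity. The \emph{error} of an approximant $H$ is
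\begin{equation}
\norm{H-\Hd}=\sup_{\vt\in\Theta}\ \operatorname*{ess\,sup}_{\omega\in\mathbb{R}}\ |H(\jj\omega,\vt)-\Hd(\jj\omega,\vt)| .
\end{equation}
The letter $C$ denotes absolute constants that may change between occurrences, and logarithms are natural. The degree of a multivariate polynomial is its total degree. A rational function has degree at most $d$ if its numerator and denominator do.

On the unit circle, $\mu$ is normalized arc length and $\norm{\cdot}_p$ is the norm of $L^p(\mu)$. The space $\mathcal{P}_n$ is spanned by $1,z,\dots,z^n$, and $\mathcal{T}_n$ by $z^{-n},\dots,z^n$. For $a\in\mathcal{T}_n$ positive on the circle, $\cond a=\max a/\min a$, with extrema taken over the circle.

\subsection{Model Parameterization and Complexity}
\begin{definition}
A \emph{model of type $(\nu,m)$} is a fraction $H=p/q$, where $p(s,\vt)$ and $q(s,\vt)$ are complex polynomials of degree at most $\nu$ in $s$ and at most $m$ in $\vt$, and $q(\cdot,\vt)\not\equiv0$ for every $\vt\in\Theta$. We call $\nu$ its \emph{order} and $m$ its \emph{degree}.

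The model is \emph{stable} if $q(\cdot,\vt)$ is Hurwitz of degree $\nu$ for every $\vt\in\Theta$. It has \emph{margin} $Q\geq2$ if, for every $\vt\in\Theta$, $q(\cdot,\vt)$ has degree $\nu$ and its roots $\lambda$ satisfy
\begin{equation}\label{eq:margin}
|\lambda|\leq Q,\qquad |\re\lambda|\geq1/Q .
\end{equation}
\end{definition}
Condition \eqref{eq:margin} allows poles in both half-planes. With frequencies normalized to be of order one, $Q$ plays the role of a quality factor.

This definition covers the barycentric models of \cite{carlucci}. Those models have basis poles $\sigma_1,\dots,\sigma_\nu$ in the open left half-plane, and their basis functions of $\vt$ are generated by the inverse of a $K\times K$ matrix that is affine in $\vt$. Clearing denominators gives a model of type $(\nu,m)$ with $m\leq K$, so our lower bounds on the degree apply to $K$ for every rational parameterization. Conversely, dividing $p$ and $q$ by $q_0(s)=\prod_n(s-\sigma_n)$ gives a barycentric model with polynomial parameterization. The two notions of stability agree.

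The barycentric denominator $q/q_0$ is \emph{Extended Strictly Positive} (ESP) if, for each $\vt$, its real part on the imaginary axis is bounded below by a positive number. This implies stability.

\section{Problem Statement}
Models with ESP denominator, stable models and unconstrained models form three nested classes. We compare their approximation power on stable targets.

\begin{mainproblem}
Let a stable target be approximated with error $\varepsilon$ by a model of type $(\nu,m)$. Find the degree that a stable model of order $\nu$ needs, in the worst case, to attain an error proportional to $\varepsilon$. Determine also whether models with ESP denominator can do as well.
\end{mainproblem}

The question concerns the model classes themselves. A lower bound therefore applies to every algorithm, including one that finds the global optimum under the exact criterion of \cite{carlucci}.

\subsection{Outline and Contributions}
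The paper proceeds as follows.
\begin{itemize}
\item[a)] Section \ref{sec:background} recalls the univariate situation and reviews earlier guarantees.
\item[b)] Section \ref{sec:lower} presents a tunable filter that has an accurate model of type $(8,2m)$ and margin $Q$. Stable models of fixed order need degree $\Omega(m\log^2Q)$ to approximate it (Theorem \ref{thm:lower}), and ESP models need order $\Omega(Q)$ (Theorem \ref{thm:esp}).
\item[c)] Section \ref{sec:upper} proves the matching upper bound (Theorem \ref{thm:upper}). Every approximant with margin $Q$ can be replaced by a stable one of the same order and degree $O(\nu^{15}m\log^2Q)$, at the cost of a factor $2\nu+2$ in the error. A variant assumes a bound on the target and its derivative instead of a margin.
\item[d)] Section \ref{sec:convex} combines the construction with a known convex relaxation. The result is a stable rational model, of enlarged degree, whose error is within a factor $2\nu+2$ of any level attainable by models of type $(\nu,m)$ and margin $Q$.
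\end{itemize}

To our knowledge, neither a separation between stable and unconstrained parametric approximation nor a stabilization with polylogarithmic degree was previously available. The results also quantify the benefit of an exact stability criterion: on the same target it replaces an order proportional to $Q$ by a constant order and a degree proportional to $\log^2Q$. The bounds match in $m$ and $Q$. The exponent of $\nu$ has not been optimized.

\section{Preliminaries and Background}\label{sec:background}
\subsection{Stable part of a rational function}\label{sec:stablepart}
The substitution $z=(1-s)/(1+s)$ sends the closed right half-plane, including infinity, onto the closed unit disc. For a model of order $\nu$, the functions
\begin{equation}\label{eq:disc}
\alpha=p/(1+s)^\nu,\qquad \beta=q/(1+s)^\nu
\end{equation}
belong to $\mathcal{P}_\nu$ as functions of $z$. This correspondence is a linear bijection, and the model is stable exactly when $\beta(\cdot,\vt)$ has no zeros in the closed disc for any $\vt\in\Theta$. We keep the same symbols for TFs after the substitution.

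For a rational $f$ without poles on the circle, write $f=f_++f_-$, where the \emph{stable part} $f_+$ collects the nonnegative powers in the Fourier series of $f$. The following bound is classical; see \cite{glover}.

\begin{lemma}\label{lem:trunc}
If such an $f$ has at most $\nu$ poles in the open disc, counted with multiplicity, then $\norm{f_-}_\infty\leq2\nu\norm{f-h}_\infty$ for every bounded analytic function $h$ on the disc.
\end{lemma}
\begin{proof}
Let $f_-=\sum_{n\geq1}c_nz^{-n}$. The Hankel matrix $(c_{i+j+1})_{i,j\geq0}$ has rank at most $\nu$. It is a compression of multiplication by $f-h$, so its trace norm is at most $\nu\norm{f-h}_\infty$. Its main diagonal and first subdiagonal together contain every $c_n$, and the sum of the moduli along either one is at most the trace norm.
\end{proof}

We will apply this to $f=b/a$ with $a,b\in\mathcal{T}_\nu$ and $a>0$. By the Fej\'er-Riesz theorem, $a=|\varphi|^2$ on the circle for some $\varphi\in\mathcal{P}_\nu$ with $\varphi(0)>0$ and no zeros in the closed disc. The polynomial $\varphi^\#(z)=z^\nu\overline{\varphi(1/\bar z)}$ has degree $\nu$, all its zeros lie in the open disc, and $f=z^\nu b/(\varphi\varphi^\#)$. Hence
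\begin{equation}\label{eq:split}
f_+=\pi_+/\varphi,\qquad f_-=\pi_-/\varphi^\#,\qquad \pi_+\in\mathcal{P}_\nu,\quad\pi_-\in\mathcal{P}_{\nu-1},
\end{equation}
and Lemma \ref{lem:trunc} applies to $f$.

\subsection{Review of Accuracy Guarantees}
Truncation and reflection of unstable poles are the usual remedies in one variable; they are surveyed in \cite{stabaaa}. In the parametric case, the methods of \cite{zanco,bradde,carlucci} and the structured optimization of \cite{schwerdtner} return stable models. They do not bound the error in terms of the best unconstrained approximation.

The closest earlier guarantee comes from the quasi-convex approach of Sou, Megretski and Daniel \cite{sou}. It fits a fraction $b/a$ with $a>0$ and extracts a stable denominator by spectral factorization. Bounds on the relaxation gap were proved by Megretski \cite{megretski} and, with parameters, by Sootla, Sou and Rantzer \cite{sootla}. However, the spectral factor $\varphi$ is in general an algebraic function of $\vt$ and must be computed anew at each parameter value. It does not define a multivariate rational model.

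One could try to restore rationality by applying a fixed rational approximant of the sign function to a state matrix of the model. This is expensive for lightly damped poles. Separating two parallel unit segments at distance $2/Q$ takes a degree proportional to $Q$, by the capacity bound for Zolotarev numbers \cite{gonchar}. Moreover, the resulting error is proportional to the size of the model, so the degree must also grow as $\varepsilon\to0$. Section \ref{sec:upper} removes both difficulties.

Squared logarithms are familiar from Newman's theorem on $|x|$ \cite{newman} and from its extension to functions with curves of singularities \cite{boulle}. We borrow Newman's product in the upper bound and his logarithmic integral in the lower bound. In our setting the unconstrained approximants have \emph{constant} degree, and the entire growth is caused by stability.

\section{Limits of Stable Models}\label{sec:lower}
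Let $Q$ be large, $\delta=2/Q$, and
\begin{equation}\label{eq:G}
G(s,x)=\left(\frac{s^2-\delta s+\sqrt x}{s^2+\delta s+\sqrt x}\right)^{2},\qquad x\in[\delta^2,1].
\end{equation}
This is a cascade of two stable all-pass sections tuned to the frequency $x^{1/4}$. The fourth root is the tuning law of a resonator with an abrupt-junction varactor. For $m\geq1$ and $k=1$ define the target
\begin{equation}\label{eq:target}
\Hd_{Q,m}(s,\vartheta)=G(s,x_m(\vartheta)),\qquad
x_m(\vartheta)=\delta^2+(1-\delta^2)\frac{1+T_m(2\vartheta-1)}{2},
\end{equation}
where $T_m$ is the Chebyshev polynomial. The tuning range is swept $m$ times, and $\norm{\Hd_{Q,m}}=1$.

\subsection{Exact Stability Condition}
\begin{theorem}\label{thm:lower}
There is an absolute constant $Q_0$ such that, for all $Q\geq Q_0$ and $m\geq1$:
\begin{itemize}
\item[a)] a model of type $(8,2m)$ with margin $Q$ approximates $\Hd_{Q,m}$ with error at most $3/\sqrt Q$;
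\item[b)] every stable model of type $(N,M)$ that approximates $\Hd_{Q,m}$ with error at most $1/5$ satisfies
\begin{equation}\label{eq:lower}
N+\frac{4M}{m}\geq\frac{\log^2Q}{20}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The unconstrained model places poles near all four roots of $s^4=x$. Two of these roots carry the resonance. The other two are real and have little effect on the frequency response, but one of them is unstable. A stable denominator must be small at $s=\jj x^{1/4}$ without being small at $s=x^{1/4}$, and this forces a large degree.

In particular, for any $N$, $M$ and $\varepsilon>0$ there is a stable target of norm one that a model of type $(8,2)$ fits within $\varepsilon$ and that no stable model of type $(N,M)$ fits within $1/5$.

\subsection{ESP Condition}
For fixed basis poles, the polynomials $q$ such that $q/q_0$ is ESP form a convex set of Hurwitz polynomials. The next result applies to every such set.

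\begin{theorem}\label{thm:esp}
Let $Q\geq Q_0$ and $m\geq1$. Suppose that a model $p/q$ of order $N$, of any degree, approximates $\Hd_{Q,m}$ with error at most $1/5$. If the polynomials $q(\cdot,\vartheta)$, $\vartheta\in[0,1]$, all belong to one convex set of Hurwitz polynomials of degree $N$, then
\begin{equation}
N\geq Q/200 .
\end{equation}
This holds in particular for models with ESP denominator, whatever the basis poles.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The proof rests on the fact that the phases of such a family differ by at most $\pi$ at each frequency. This phase condition is known from robust positive real synthesis \cite{anderson}.

\section{Stability Enforcement}\label{sec:upper}
The main result shows that the filter \eqref{eq:target} is a worst case.

\begin{theorem}\label{thm:upper}
Let $k,\nu,m\geq1$, $Q\geq2$ and $\varepsilon>0$. Let $\Hd$ be a stable target and $R$ a model of type $(\nu,m)$ with $\norm{R-\Hd}\leq\varepsilon$.
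\begin{itemize}
\item[a)] If $R$ has margin $Q$, there is a stable model $H$ of type $(\nu,M)$ with
\begin{equation}
\norm{H-\Hd}\leq(2\nu+2)\varepsilon,\qquad M\leq C\nu^{15}m\log^2Q .
\end{equation}
\item[b)] Suppose instead that $\varepsilon\leq1$, and that $|\Hd|\leq1$ and $|1+s|^2|\partial_s\Hd|\leq Q$ on $\mathbb{C}_+\times\Theta$. Then, with no margin assumed for $R$, there is a stable model $H$ of type $(\nu,M)$ with
\begin{equation}
\norm{H-\Hd}\leq(4\nu+4)\varepsilon,\qquad M\leq C\nu^{15}m\log^2(Q/\varepsilon).
\end{equation}
\end{itemize}
If $R$ has real coefficients, $H$ can be chosen with real coefficients.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}, which uses Proposition \ref{prop:core} below.
\end{proof}

By Theorems \ref{thm:lower} and \ref{thm:upper}, for each fixed order $N\geq8$ and large $Q$, the least degree of a stable model within $1/5$ of $\Hd_{Q,m}$ lies between two constant multiples of $m\log^2Q$. Thus the factor $m\log^2Q$ in part \emph{a)} cannot be reduced. This remains so even if the order may grow as $o(\log^2Q)$ and the error may be amplified by $o(\sqrt Q)$.

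The construction has two ingredients. The first reduces stabilization to a linear least-squares problem whose data are needed only to a precision independent of $\varepsilon$. The second supplies these data as rational functions of low degree.

\subsection{Regularized Sanathanan-Koerner Step}
Fix $a,b\in\mathcal{T}_\nu$ with $a>0$, and let $f=b/a$. For $L,B>0$ consider the cost
\begin{equation}\label{eq:cost}
J(\alpha,\beta)=\int\frac{|f\beta-\alpha|^2+L^2B^2|\beta|^2}{a}\,d\mu,\qquad \alpha,\beta\in\mathcal{P}_\nu,\quad\beta(0)=1 .
\end{equation}
When $a$ is the squared modulus of a previous denominator, the first term is the cost of one Sanathanan-Koerner step with data $f$. The second term alone is minimized by the normalized spectral factor of $a$, as in Szeg\H{o}'s extremal problem. Obtaining stability from a least-squares normalization or from regularization is an established idea \cite{mullis,vangestel}. Here we need a quantitative version in which the error is proportional to the \emph{unstable part} of $f$.

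\begin{proposition}\label{prop:sk}
Let $\kappa\geq3\nu$, $\cond a\leq\kappa$, $\norm{f_-}_\infty\leq B$ and $L=6\kappa^3$. If a pair as in \eqref{eq:cost} satisfies $J(\alpha,\beta)\leq(1+L^{-4})\min J$, then $\beta$ has no zeros in the closed disc and
\begin{equation}
\norm{\alpha/\beta-f_+}_\infty\leq B/\kappa .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:sk}.
\end{proof}

The tolerance $L^{-4}$ involves neither $B$ nor the size of $f_+$. This is why $\varepsilon$ is absent from the degree in Theorem \ref{thm:upper}(a).

\subsection{Rational Quadrature}
The integrals in \eqref{eq:cost} are algebraic functions of the coefficients of $a$. They can be approximated rationally as follows.

\begin{proposition}\label{prop:quad}
Let $n\geq1$ and $\kappa\geq2$. To each positive $A\in\mathcal{T}_n$ with $\cond A\leq\kappa$ one can assign a real linear functional $\mathcal{I}_A$ on the real-valued elements of $\mathcal{T}_n$ such that
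\begin{equation}\label{eq:quad}
\left|\mathcal{I}_A(g)-\int\frac gA\,d\mu\right|\leq\frac1\kappa\int\frac gA\,d\mu\qquad\forall\,g\in\mathcal{T}_n,\ g\geq0 .
\end{equation}
The coefficients of $\mathcal{I}_A$ are rational functions, of degree at most $Cn^{12}\log^2\kappa$, of the real and imaginary parts of the coefficients of $A$. They have a common real denominator that vanishes at no such $A$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

To evaluate the integral by residues, one has to decide on which side of the contour each zero of $A$ lies. A zero may be too close to the contour for a fixed test of low degree to decide. We use instead the \emph{differences} between zeros. Once the contour is mapped to the real line, a zero in the upper half-plane has its conjugate directly below it. A signed count of the zeros lying in two cones, one below and one above, then reveals the side. Directions need to be resolved only to a precision that depends on $n$, and the distance from the contour enters only through the number of length scales.

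\subsection{Rational Approximation of the Stable Part}
\begin{proposition}\label{prop:core}
Let $a(\cdot,\vt),b(\cdot,\vt)\in\mathcal{T}_\nu$ have coefficients that are polynomials of degree at most $2m$ in $\vt$, and let $f=b/a$. Let $\kappa\geq3\nu$ and $B>0$. Assume that $a>0$, $\cond a\leq\kappa$ and $\norm{f_-}_\infty\leq B$ for every $\vt\in\Theta$. Then there is a stable model $H$ of type $(\nu,M)$ with
\begin{equation}
\norm{H-f_+}\leq B/\kappa,\qquad M\leq C\nu^{13}m\log^2\kappa .
\end{equation}
\end{proposition}
\begin{proof}
Let $L=6\kappa^3$. Apply Proposition \ref{prop:quad} with $n=3\nu$, $A=a^3$, and $3L^4\geq\kappa^3$ in place of $\kappa$. Define
\begin{equation}
\tilde J(\alpha,\beta)=\mathcal{I}_{a^3}\left(|b\beta-a\alpha|^2+L^2B^2|a\beta|^2\right).
\end{equation}
The argument is a nonnegative element of $\mathcal{T}_{3\nu}$, and its integral against $d\mu/a^3$ is $J(\alpha,\beta)$. Hence $|\tilde J-J|\leq J/(3L^4)$ on all of $\mathcal{P}_\nu\times\mathcal{P}_\nu$. In particular, $\tilde J$ is a positive definite Hermitian form. Its minimizer subject to $\beta(0)=1$ satisfies $J\leq(1+L^{-4})\min J$, so Proposition \ref{prop:sk} applies at every $\vt\in\Theta$.

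This minimizer solves a linear system of size $2\nu+1$ that is nonsingular throughout $\Theta$. After the common denominator is cleared, the entries of the system are polynomials in $\vt$ of degree at most $C\nu^{12}m\log^2\kappa$. Multiply $\alpha$ and $\beta$ by the determinant, which is real and nonzero on $\Theta$. By Cramer's rule the results are polynomials in $\vt$ of the stated degree.
\end{proof}

\section{Global Solution Method}\label{sec:convex}
Proposition \ref{prop:core} does not require $b/a$ to come from a model of order $\nu$. It can therefore replace the spectral factorization in the relaxation of \cite{sou,sootla}, provided a conditioning constraint is added.

Fix $\gamma>0$ and set $\kappa=Q^{10\nu}$. The unknowns are $a(\cdot,\vt),b(\cdot,\vt)\in\mathcal{T}_\nu$, with coefficients of degree at most $2m$ in $\vt$ and with $a$ real on the circle. The constraints are
\begin{equation}\label{eq:convex}
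|\Hd a-b|\leq\gamma a,\qquad 1\leq a(z,\vt)\leq\kappa\,a(z',\vt)\qquad\forall\,|z|=|z'|=1,\ \vt\in\Theta .
\end{equation}
This is a semi-infinite convex feasibility problem, and $\gamma$ can be minimized by bisection.

\begin{corollary}\label{cor:convex}
Let $\Hd$ be a stable target, $\nu,m\geq1$ and $Q\geq2$.
\begin{itemize}
\item[a)] If some model of type $(\nu,m)$ with margin $Q$, stable or not, has error at most $\gamma$, then \eqref{eq:convex} is feasible.
\item[b)] Every solution of \eqref{eq:convex} yields a stable model of order $\nu$, degree at most $C\nu^{15}m\log^2Q$ and error at most $(2\nu+2)\gamma$.
\end{itemize}
\end{corollary}
\begin{proof}
A root satisfying \eqref{eq:margin} obeys
\begin{equation}
\frac1{2Q^2}\leq\frac{|\jj\omega-\lambda|}{|\jj\omega+1|}\leq2Q\qquad\forall\,\omega\in\mathbb{R}.
\end{equation}
The upper bound is immediate. The lower one follows from $|\jj\omega+1|\leq|\jj\omega-\lambda|+Q+1$ and $|\jj\omega-\lambda|\geq1/Q$. Write the model as $\alpha/\beta$ according to \eqref{eq:disc}. Then $\cond|\beta|^2\leq(4Q^3)^{2\nu}\leq\kappa$. By compactness of $\Theta$, a positive multiple of $(a,b)=(|\beta|^2,\alpha\bar\beta)$ satisfies \eqref{eq:convex}. This proves \emph{a)}.

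For any solution, $f=b/a$ satisfies $\norm{f-\Hd}\leq\gamma$, so $\norm{f_-}\leq2\nu\gamma$ by Lemma \ref{lem:trunc}. Proposition \ref{prop:core} with $B=2\nu\gamma$ gives a stable model of the stated degree, with error at most $\gamma+B+B/\kappa\leq(2\nu+2)\gamma$.
\end{proof}

\begin{remark}
These results concern uniform errors on the whole domain. They do not cover a model that is accurate only at finitely many samples and has an uncancelled pole crossing the imaginary axis between them. We also make no claim about the cost of solving \eqref{eq:convex}, or about the numerical conditioning of the formulas in Proposition \ref{prop:quad}.
\end{remark}

\section{Conclusions and Outlook}
For approximants of fixed order $\nu\geq8$ and margin $Q$, enforcing stability with a bounded loss in uniform accuracy multiplies the parameter degree by a factor of order $\log^2Q$ in the worst case. The factor depends neither on the accuracy nor on the number of parameters. Enforcing stability through an ESP denominator can instead require an order proportional to $Q$. Thus an exact criterion removes most of the cost of stability, and what remains cannot be removed by any rational parameterization.

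Two questions are left open. The first is the true dependence on $\nu$. The second is whether a numerically practical fitting procedure attains the degree $O(m\log^2Q)$.

\begin{appendices}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:esp}}\label{app:lower}
We take $Q_0$ large enough that $\delta\leq1/144$, and enlarge it further where indicated. For a Hurwitz polynomial $q$ of degree $N$, let $\phi_q(\omega)$ be a continuous argument of $q(\jj\omega)$. It is increasing, with total increase $N\pi$.

We use the Bernstein inequality for rational functions \cite{li,borwein}, in its half-plane form: if $q$ is Hurwitz and $\deg p\leq\deg q$, then
\begin{equation}\label{eq:bern}
\left|\frac{d}{d\omega}\frac{p(\jj\omega)}{q(\jj\omega)}\right|\leq2\phi_q'(\omega)\sup_{\omega'\in\mathbb{R}}\left|\frac{p(\jj\omega')}{q(\jj\omega')}\right| .
\end{equation}

\begin{lemma}\label{lem:phase}
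Let $t\in[\sqrt\delta,1]$. Let $q$ be Hurwitz of degree $N$, let $\deg p\leq N$, and assume $|p/q-G(\cdot,t^4)|\leq1/5$ on the imaginary axis. Then
\begin{gather}
\phi_q(t+4\delta)-\phi_q(t-4\delta)\geq11/3,\label{eq:phase}\\
|q(\jj t)\,q(-\jj t)|\leq\frac{6N\delta}{t}\,|q(t)|^2 .\label{eq:small}
\end{gather}
\end{lemma}
\begin{proof}
We have $G(\jj\omega,t^4)=(\bar d/d)^2$ with $d=t^2-\omega^2+\jj\delta\omega$. Since $4\delta\leq t/3$, we have $\im d>0$ on the window $[t-4\delta,t+4\delta]$. At its endpoints $\re d$ has opposite signs, and
\[
\left|\frac{\im d}{\re d}\right|=\frac{\omega}{4(t+\omega)}\leq\frac17 .
\]
So the argument of $G$ changes by at least $4(\pi-2/7)$ across the window. The argument of $p/q$ then changes by at least $4(\pi-2/7)-2\arcsin(1/5)>11$. As $|p/q|\geq4/5$, the curve traced by $p/q$ has length at least $44/5$. By \eqref{eq:bern} and $|p/q|\leq6/5$, this length is at most $12/5$ times the increase of $\phi_q$. This proves \eqref{eq:phase}.

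Each root of $q$ contributes to \eqref{eq:phase} the angle under which it sees the window. A root at distance more than $4N\delta$ from $\jj t$ contributes at most $2\arcsin(1/N)\leq\pi/N$. Since $11/3>\pi$, some root $\lambda_0$ satisfies $|\lambda_0-\jj t|\leq4N\delta$. Now
\begin{equation}
\frac{|q(\jj t)q(-\jj t)|}{|q(t)|^2}=\prod_{\lambda}\frac{|t^2+\lambda^2|}{|t-\lambda|^2},
\end{equation}
where the product runs over the roots of $q$. Stability gives $|t-\lambda|^2\geq t^2+|\lambda|^2$, so every factor is at most one. The factor of $\lambda_0$ is at most $4N\delta(t+|\lambda_0|)/(t^2+|\lambda_0|^2)\leq4\sqrt2N\delta/t$. This proves \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For \emph{a)}, put $x=x_m(\vartheta)$ and
\begin{equation}
R=\left(\frac{(s^2-\delta s)^2-x}{(s^2+\delta s)^2-x}\right)^2=G\,S^2,\qquad S=\frac{s^2-\delta s-\sqrt x}{s^2+\delta s-\sqrt x}.
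\end{equation}
This model has type $(8,2m)$. On the imaginary axis $|G|=|S|=1$, and
\[
|S-1|\leq\frac{2\delta|\omega|}{\omega^2+\sqrt x}\leq\delta x^{-1/4}\leq\sqrt\delta .
\]
Hence $|R-G|\leq2\sqrt\delta\leq3/\sqrt Q$. The poles of $G$ have real part $-\delta/2=-1/Q$ and modulus at most one. The poles $(-\delta\pm(\delta^2+4\sqrt x)^{1/2})/2$ of $S$ are real, with modulus between $\sqrt\delta/2$ and $2$. So $R$ has margin $Q$.

For \emph{b)}, let $p/q$ be the stable model. We may assume $6N\leq\delta^{-1/4}$, since otherwise \eqref{eq:lower} holds for large $Q_0$. Let $\vartheta_1(x),\dots,\vartheta_m(x)$ be the roots of $x_m(\vartheta)=x$, with multiplicity. They all lie in $[0,1]$ when $x\in[\delta^2,1]$. Set
\begin{equation}
\hat q(s,x)=\prod_{i=1}^mq(s,\vartheta_i(x)).
\end{equation}
A symmetric polynomial of degree at most $M$ in each variable has total degree at most $M$ in the elementary symmetric functions. Here those functions are affine in $x$. So $\hat q$ is a polynomial of degree at most $Nm$ in $s$ and $M$ in $x$, and $g(t)=\hat q(t,t^4)$ is a polynomial of degree at most $Nm+4M$.

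Since $(\pm\jj t)^4=t^4$, we have $g(\pm\jj t)=\hat q(\pm\jj t,t^4)$. Stability and \eqref{eq:small}, applied to each factor, give
\begin{equation}
0<|g(\jj t)g(-\jj t)|\leq(\delta^{3/4}/t)^m|g(t)|^2,\qquad t\in[\sqrt\delta,1].
\end{equation}
With $\ell=\log(1/\delta)$, it follows that
\begin{equation}\label{eq:logint}
\int_{\sqrt\delta}^1\log\frac{|g(t)|^2}{|g(\jj t)g(-\jj t)|}\,\frac{dt}t\geq m\int_0^{\ell/2}\left(\frac{3\ell}4-v\right)dv=\frac{m\ell^2}4 .
\end{equation}
We bound the left side as in \cite{newman}. A root of $g$ at the origin contributes nothing. Any other root $\zeta$ contributes
\begin{equation}
\int_{\sqrt\delta}^1\log\frac{|t-\zeta|^2}{|t^2+\zeta^2|}\,\frac{dt}t\leq\int_0^\infty\log\frac{t+|\zeta|}{\big|t-|\zeta|\big|}\,\frac{dt}t=\frac{\pi^2}2 .
\end{equation}
Therefore $N+4M/m\geq\ell^2/(2\pi^2)$. Since $\ell=\log(Q/2)$ and $2\pi^2<20$, inequality \eqref{eq:lower} follows for large $Q_0$.
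\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:esp}]
Let $\mathcal{K}$ be the convex set and fix $q_1\in\mathcal{K}$. The ratio of two elements of $\mathcal{K}$ is never negative real on the imaginary axis, since a convex combination would then vanish there. For $r\in\mathcal{K}$ we may thus take $\phi_r=\phi_{q_1}+\operatorname{Arg}(r/q_1)$, with the principal argument.

At a fixed frequency the values $\phi_r(\omega)$, $r\in\mathcal{K}$, form an interval in which no two points differ by $\pi$. Hence $\phi_*=\inf_{r\in\mathcal{K}}\phi_r$ satisfies $\phi_*\leq\phi_r\leq\phi_*+\pi$ for all $r\in\mathcal{K}$. The function $\phi_*$ is nondecreasing, with total increase at most $(N+1)\pi$.

Every $t\in[1/2,1]$ satisfies $t^4=x_m(\vartheta)$ for some $\vartheta\in[0,1]$. By \eqref{eq:phase}, $\phi_*$ increases by at least $11/3-\pi>0.52$ on $[t-4\delta,t+4\delta]$. At least $1/(16\delta)=Q/32$ of these windows have disjoint interiors. So $(N+1)\pi\geq0.52\,Q/32$, which gives $N\geq Q/200$ for large $Q_0$.
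\end{proof}

\section{Proof of Proposition \ref{prop:sk}}\label{app:sk}
\begin{proof}
Dividing $b$ and $\alpha$ by $B$, we may assume $B=1$. With $\varphi$ and $\pi_+$ as in \eqref{eq:split} and $c=\varphi(0)$, put
\begin{equation}
u=\frac{c\beta}\varphi-1,\qquad w=f_+(1+u)-\frac{c\alpha}\varphi=\frac{c(\pi_+\beta-\alpha\varphi)}{\varphi^2}.
\end{equation}
Both functions are analytic on the closed disc, and $u(0)=0$. In $L^2(\mu)$ we therefore have $u\perp1$ and $w\perp f_-$. It follows that
\begin{align}
c^2J(\alpha,\beta)&=\norm{w+f_-(1+u)}_2^2+L^2\norm{1+u}_2^2\notag\\
&=\norm{f_-}_2^2+L^2+\norm{w+f_-u}_2^2+L^2\norm u_2^2+2\re\int|f_-|^2u\,d\mu .
\end{align}
The pair $(\pi_+/c,\varphi/c)$ is admissible and has $u=w=0$. Thus $c^2\min J\leq\norm{f_-}_2^2+L^2\leq2L^2$. The hypothesis on $J(\alpha,\beta)$ and $\norm{f_-}_\infty\leq1$ now give
\begin{equation}
\norm{w+f_-u}_2^2+L^2\norm u_2^2\leq2\norm u_2+\frac2{L^2}\leq\frac{L^2}2\norm u_2^2+\frac4{L^2}.
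\end{equation}
Hence $\norm u_2\leq3/L^2$ and $\norm w_2\leq2/L+3/L^2\leq3/L$.

Every $r\in\mathcal{P}_n$ satisfies $\norm r_\infty\leq\sqrt{n+1}\,\norm r_2$. Apply this to $\varphi u\in\mathcal{P}_\nu$ and $\varphi^2w\in\mathcal{P}_{2\nu}$, and use $\cond|\varphi|^2\leq\kappa$ and $2\nu+1\leq\kappa$. The result is
\begin{equation}\label{eq:uw}
\norm u_\infty\leq\kappa\norm u_2\leq\frac12,\qquad\norm w_\infty\leq\kappa^{3/2}\norm w_2\leq\frac1{2\kappa}.
\end{equation}
By the maximum principle, $\beta=\varphi(1+u)/c$ has no zeros in the closed disc. Finally, $\alpha/\beta-f_+=-w/(1+u)$ has modulus at most $1/\kappa$.
\end{proof}

\begin{remark}\label{rem:real}
If $a$ and $b$ have real coefficients, so do $\varphi$ and $\pi_+$. Replacing the coefficients of $\alpha$ and $\beta$ by their real parts then replaces $u(z)$ by $(u(z)+\overline{u(\bar z)})/2$, and likewise for $w$. The bounds \eqref{eq:uw} are preserved. So in this case the model of Proposition \ref{prop:core} can be taken real, with the same degree.
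\end{remark}

\section{Proof of Proposition \ref{prop:quad}}\label{app:quad}
The first lemma is a sectorial form of Newman's construction \cite{newman}.

\begin{lemma}\label{lem:newman}
Let $0<\gamma\leq1$, $T\geq2$ and $0<\eta\leq1/2$. There is a rational function $h$ of degree at most $C\gamma^{-1}\log T\log(1/\eta)$ such that $|h(\zeta)-\sgn\im\zeta|\leq\eta$ whenever $1/T\leq|\zeta|\leq T$ and $|\im\zeta|\geq\gamma|\zeta|$.
\end{lemma}
\begin{proof}
For a positive integer $e$, let
\[
W(\zeta)=\prod_{|i|\leq\lceil\log_2T\rceil}\left(\frac{\zeta-\jj2^i}{\zeta+\jj2^i}\right)^{e},\qquad h=\frac{1-W}{1+W}.
\]
Let $\zeta$ be as stated, with $\im\zeta>0$. Each fraction in the product has modulus less than one. For an index with $2^i$ within a factor two of $|\zeta|$, its squared modulus is $1-4\cdot2^i\im\zeta/|\zeta+\jj2^i|^2\leq1-8\gamma/9$. Taking $e=\lceil\frac9{4\gamma}\log\frac4\eta\rceil$ gives $|W(\zeta)|\leq\eta/4$, and so $|h(\zeta)-1|\leq\eta$. In the lower half-plane the same estimate holds for $1/W$.
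\end{proof}

The next lemma is a rational majority vote. Its degree does not depend on the tolerance. Here $|\cdot|$ is the Euclidean norm.

\begin{lemma}\label{lem:vote}
Let $E$ be a multiple of four and $\eta>0$. Suppose that at least $3E/4$ of the real vectors $X_1,\dots,X_E$ lie within $\eta$ of a vector $I$. Put
\begin{equation}
t_{ij}=\frac{\eta^2}{\eta^2+|X_i-X_j|^2},\qquad w_j=\sum_{|\mathcal{S}|=E/2}\ \prod_{i\in\mathcal{S}}t_{ij},\qquad X=\frac{\sum_jw_jX_j}{\sum_jw_j},
\end{equation}
where $\mathcal{S}$ ranges over subsets of $\{1,\dots,E\}$. Then $|X-I|\leq E\,2^{E+1}5^{E/2}\eta$.
\end{lemma}
\begin{proof}
Let $\Delta_j=|X_j-I|$, and call $j$ accurate if $\Delta_j\leq\eta$. Two accurate indices have $t_{ij}\geq1/5$, so $\sum_jw_j\geq5^{-E/2}$. If $\Delta_j\leq2\eta$, then $w_j\Delta_j\leq2^{E+1}\eta$. If $\Delta_j>2\eta$, every $\mathcal{S}$ contains an accurate index $i$, for which $t_{ij}\leq4\eta^2/\Delta_j^2$. Again $w_j\Delta_j\leq2^{E+1}\eta$. Summing over $j$ proves the claim.
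\end{proof}

The main step concerns integrals on the real line.

\begin{lemma}\label{lem:moments}
Let $\Omega\geq D\geq4$. Let $\mathcal{M}$ be the set of real monic polynomials $P$ of degree $D$ whose roots satisfy $|\xi|\leq\Omega$ and $|\im\xi|\geq1/\Omega$. Define
\[
I(P)=\left(\int_{\mathbb{R}}\frac{x^l}{P(x)}\,dx\right)_{l=0}^{D-2}.
\]
There is a vector $X(P)$ of real rational functions of the coefficients of $P$, with a common positive denominator and degree at most $CD^{12}\log^2\Omega$, such that $|X(P)-I(P)|\leq\Omega^{-D}$ on $\mathcal{M}$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_D$ be the roots of $P\in\mathcal{M}$, with multiplicity.

\emph{Step 1: a count that detects the half-plane.} For $0<\tau\leq1$ define
\begin{equation}
Z_\tau^\pm(\zeta)=(1\pm\jj\tau)\zeta\pm\jj\tau^2/\Omega,\qquad\chi_\tau(\zeta)=\sgn\im Z_\tau^+(\zeta)+\sgn\im Z_\tau^-(\zeta).
\end{equation}
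Since
\begin{equation}\label{eq:quadratic}
\im Z_\tau^\pm(\zeta)=\im\zeta\pm(\tau\re\zeta+\tau^2/\Omega),
\end{equation}
the function $\chi_\tau$ is nondecreasing in $\im\zeta$ at fixed $\re\zeta$, and $\chi_\tau(\bar\zeta)=-\chi_\tau(\zeta)$. For a root $\xi$ let $S_\tau(\xi)=\sum_j\chi_\tau(\xi-\xi_j)$, an integer in $[-2D,2D]$. We claim that
\begin{equation}\label{eq:count}
\sgn S_\tau(\xi)=\sgn\im\xi .
\end{equation}
Suppose $\im\xi>0$ and group the roots in conjugate pairs. A pair $\xi_j,\bar\xi_j$ contributes $\chi_\tau(\xi-\xi_j)-\chi_\tau(\bar\xi-\xi_j)$, which is nonnegative by monotonicity. The pair $\xi,\bar\xi$ contributes $\chi_\tau(0)+\chi_\tau(2\jj\im\xi)=2$, because $2\im\xi>\tau^2/\Omega$. So $S_\tau(\xi)\geq2$. The identity $S_\tau(\bar\xi)=-S_\tau(\xi)$ covers the other case.

\emph{Step 2: most values of $\tau$ are well separated from a sign change.} Let $E=16D^2$ and restrict $\tau$ to the grid $\{1/E,2/E,\dots,1\}$. Call $\tau$ \emph{good} for $P$ if
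\begin{equation}\label{eq:good}
|\im Z_\tau^\pm(\zeta)|\geq\frac{|\zeta|+1/\Omega}{12E^2}
\end{equation}
for both signs and all differences $\zeta=\xi_i-\xi_j$, including $\zeta=0$.

For fixed $\zeta$ and sign, \eqref{eq:quadratic} is a quadratic in $\tau$ whose coefficient vector has $\ell^1$ norm at least $|\zeta|+1/\Omega$. Each Lagrange basis polynomial for three grid points has coefficient $\ell^1$ norm at most $4E^2$. So \eqref{eq:good} cannot fail at three grid points. In total, at most $4D^2=E/4$ values of $\tau$ are not good.

Put $r=1/(48E^2\Omega)$. Let $\tau$ be good and let $\zeta'$ be within $r$ of a difference $\zeta$. Then $|Z_\tau^\pm(\zeta')-Z_\tau^\pm(\zeta)|\leq2r$. The imaginary parts of these two values thus have the same sign, and
\begin{equation}\label{eq:sector}
\frac{|\zeta|+1/\Omega}{24E^2}\leq|\im Z_\tau^\pm(\zeta')|\leq|Z_\tau^\pm(\zeta')|\leq2(|\zeta|+1/\Omega)\leq5\Omega .
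\end{equation}

\emph{Step 3: approximate residues.} Take $h$ from Lemma \ref{lem:newman} with $\gamma=1/(48E^2)$, $T=24E^2\Omega$, and a tolerance $\eta\leq1/(2D)$ to be fixed in Step 5. Its degree $d$ is at most $CD^4\log\Omega\log(1/\eta)$. Let $Y$ be the polynomial of degree at most $4D$ that interpolates $\sgn$ at the integers in $[-2D,2D]$. Lagrange's formula gives $|Y(y)|\leq(4D+1)(4D+2)^{4D}$ for complex $|y|\leq2D+2$. By Cauchy's estimate, $|Y'(y)|\leq\Omega^{CD}$ for $|y|\leq2D+1$. Define
\begin{equation}
\psi_\tau(x)=Y\left(\sum_{j=1}^D\Big[h\big(Z_\tau^+(x-\xi_j)\big)+h\big(Z_\tau^-(x-\xi_j)\big)\Big]\right).
\end{equation}

Let $\mathcal{U}$ be the union of the closed discs of radius $r$ about the roots. It does not meet the real line. If $\tau$ is good and $|x-\xi_i|\leq r$, then \eqref{eq:sector} shows that the argument of $Y$ is within $2D\eta$ of $S_\tau(\xi_i)$. By \eqref{eq:count}, $\psi_\tau$ is analytic on $\mathcal{U}$ and satisfies $|\psi_\tau(x)-\sgn\im x|\leq\Omega^{CD}\eta$ there.

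Closing the contour in each half-plane and averaging gives
\begin{equation}
I_l(P)=\frac12\oint_{\partial\mathcal{U}}\sgn(\im x)\frac{x^l}{P(x)}\,dx .
\end{equation}
For good $\tau$, let $F_{\tau,l}$ be the same integral with $\psi_\tau(x)$ in place of $\sgn\im x$. The contour has length at most $2\pi Dr$, and on it $|x|\leq2\Omega$ and $|P(x)|\geq r^D\geq\Omega^{-CD}$. So there is an absolute constant $C_1$ such that the vector $F_\tau=(F_{\tau,l})_l$ satisfies
\begin{equation}\label{eq:F}
|F_\tau-I(P)|\leq\Omega^{C_1D}\eta\qquad\text{for every good }\tau .
\end{equation}

\emph{Step 4: degree in the coefficients of $P$.} Write $h$ in lowest terms. Let $V(x;\xi)$ be the product of the $2D$ denominators in the argument of $Y$, raised to the power $4D$. Then $\psi_\tau=U/V$, where $U$ and $V$ are polynomials symmetric in $\xi_1,\dots,\xi_D$, of degree at most $8D^2d$ in $x$ and $8Dd$ in each $\xi_j$.

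Put $\Pi_\tau=\prod_iV(\xi_i;\xi)$. This is a symmetric polynomial of degree at most $16D^2d$ in each root, and it is nonzero when $\tau$ is good. For distinct roots, the residue theorem gives
\begin{equation}\label{eq:sym}
\Pi_\tau F_{\tau,l}=\pi\jj\sum_{i=1}^D\xi_i^l\,U(\xi_i;\xi)\prod_{j\neq i}\frac{V(\xi_j;\xi)}{\xi_i-\xi_j}.
\end{equation}
The right side is symmetric, and its product with the Vandermonde determinant is an alternating polynomial. It is therefore itself a polynomial $N_{\tau,l}$, of degree at most $17D^2d$ in each root. The identity $\Pi_\tau F_{\tau,l}=N_{\tau,l}$ extends to multiple roots by perturbing the roots with the contour held fixed. By the theorem on symmetric polynomials, $\Pi_\tau$ and $N_{\tau,l}$ are polynomials of degree at most $17D^2d$ in the coefficients of $P$.

For $\iota>0$ define
\begin{equation}
X_\tau=\frac{\re(N_\tau\overline{\Pi_\tau})}{|\Pi_\tau|^2+\iota}.
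\end{equation}
This is a vector of real rational functions of degree at most $34D^2d$, with positive denominator for all real coefficients. The set of $P\in\mathcal{M}$ for which a given $\tau$ is good is compact, and $\Pi_\tau\neq0$ on it. By \eqref{eq:F}, we can fix $\iota$ so small that $|X_\tau-I(P)|\leq\eta_1:=2\Omega^{C_1D}\eta$ whenever $\tau$ is good for $P$.

\emph{Step 5: the vote.} Apply Lemma \ref{lem:vote} to the $E$ vectors $X_\tau$, with tolerance $\eta_1$. Its hypothesis holds for every $P\in\mathcal{M}$ by Step 2. Choose $\eta$ so that $E\,2^{E+1}5^{E/2}\eta_1=\Omega^{-D}$. Then $\log(1/\eta)\leq CD^2\log\Omega$, hence $d\leq CD^6\log^2\Omega$.

Each $X_\tau$ and each $t_{ij}$ thus has degree at most $CD^8\log^2\Omega$ and a positive denominator. The weights $w_j$ are positive and multilinear in the $t_{ij}$. Clearing these $E^2+E\leq CD^4$ denominators expresses $X$ with a common positive denominator and degree at most $CD^{12}\log^2\Omega$.
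\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
Substitute $z=(1+\jj x)/(1-\jj x)$, so that $d\mu=dx/(\pi(1+x^2))$. For real-valued $g\in\mathcal{T}_n$, the function $g^\flat(x)=(1+x^2)^ng(z)$ is a real polynomial of degree at most $2n$, with coefficient $g(-1)$ at $x^{2n}$. Thus $P=(1+x^2)A^\flat/A(-1)$ is monic of degree $D=2n+2$, and
\begin{equation}\label{eq:transfer}
\int\frac gA\,d\mu=\frac1{\pi A(-1)}\sum_{l=0}^{2n}g_l^\flat\,I_l(P),
\end{equation}
where $g_l^\flat$ are the coefficients of $g^\flat$.

We locate the roots of $P$. Taylor's formula and Bernstein's inequality for trigonometric polynomials give
\[
|A(e^{\jj t-y})-A(e^{\jj t})|\leq(e^{n|y|}-1)\max A\qquad(t,y\in\mathbb{R}).
\]
A zero $e^{\jj t-y}$ of $A$ therefore has $|y|\geq n^{-1}\log(1+1/\kappa)\geq1/(2n\kappa)$. Each root $\xi\neq\pm\jj$ of $P$ corresponds to such a zero, and
\[
\frac{2|\im\xi|}{1+|\xi|^2}=\tanh|y|\geq\frac1{4n\kappa}.
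\]
Hence $P\in\mathcal{M}$ with $\Omega=8n\kappa\geq D$.

Define $\mathcal{I}_A(g)$ by replacing $I(P)$ in \eqref{eq:transfer} with $X(P)$ from Lemma \ref{lem:moments}. The coefficients of $P$ are linear forms in those of $A$ divided by $A(-1)>0$. This gives the claims on the degree and on the denominator.

Finally let $g\geq0$ have mean $g_0$. Its Fourier coefficients have modulus at most $g_0$, and $(1+x^2)^nz^i=(1+\jj x)^{n+i}(1-\jj x)^{n-i}$. So $\sum_l|g_l^\flat|\leq(2n+1)4^ng_0$, and the left side of \eqref{eq:quad} is at most
\[
\frac{(2n+1)4^n\,\Omega^{-D}g_0}{A(-1)}\leq\frac{g_0}{\kappa^2A(-1)}\leq\frac1\kappa\int\frac gA\,d\mu .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Part \emph{a)} is Corollary \ref{cor:convex} with $\gamma=\varepsilon$. That corollary was derived directly from Lemma \ref{lem:trunc} and Proposition \ref{prop:core}.

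For \emph{b)}, we regularize the denominator and then smooth out the resulting defect. In the variable $z$, the hypotheses give $|\Hd|\leq1$ and $|\partial_z\Hd|\leq Q$ in the disc. Write $R=\alpha/\beta$ as in \eqref{eq:disc} and define
\begin{equation}
\tau=\left(\frac{\varepsilon^2}{6Q}\right)^{2\nu},\qquad a=|\beta|^2+\tau^2\norm\beta_2^2,\qquad b=\alpha\bar\beta,\qquad f=\frac ba,\qquad\kappa=\frac{\nu+2}{\tau^2}.
\end{equation}
The coefficients of $a$ and $b$ are polynomials of degree at most $2m$ in $\vt$. Moreover $a>0$, $\cond a\leq\kappa$, $\kappa\geq4\nu/\varepsilon$, and $\log\kappa\leq C\nu\log(Q/\varepsilon)$.

With $v=|\beta|^2/a\in[0,1]$ we have $f=vR$ almost everywhere on the circle, so $|f|\leq2$. Lemma \ref{lem:trunc} with $h=0$ gives $\norm{f_-}_\infty\leq4\nu$. By Proposition \ref{prop:core} with $B=4\nu$, there is a stable model $H_0$ of the required type with $\norm{H_0-f_+}\leq\varepsilon$. Put $\rho=1-\varepsilon/Q$ and $H(z,\vt)=H_0(\rho z,\vt)$. This is a stable model of the same type. It remains to bound its error at a fixed $\vt$.

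Factor $\beta=c\prod_{i=1}^\nu l_i$, where each $l_i$ has the form $z-\zeta$ or $1-\zeta z$ with $|\zeta|\leq1$. Then $\norm\beta_2\leq2^\nu|c|$. The inequality $|1-re^{\jj t}|\geq|\sin(t/2)|\geq|t|/\pi$, valid for $0\leq r\leq1$ and $|t|\leq\pi$, gives $\int|l_i|^{-1/2}d\mu\leq2$. Since $1-v\leq\min(1,\tau^2\norm\beta_2^2/|\beta|^2)$, H\"older's inequality yields
\begin{equation}\label{eq:defect}
\int(1-v)\,d\mu\leq\int\left(\frac{\tau\norm\beta_2}{|\beta|}\right)^{1/(2\nu)}d\mu\leq2\sqrt2\,\tau^{1/(2\nu)}\leq\frac{\varepsilon^2}{2Q}.
\end{equation}

Now $f-\Hd=v(R-\Hd)-(1-v)\Hd$. Convolve this identity with the Poisson kernel of radius $\rho$, which is positive, has mean one, and is at most $2Q/\varepsilon$. By \eqref{eq:defect},
\begin{equation}
|f_+(\rho z)+f_-(z/\rho)-\Hd(\rho z)|\leq2\varepsilon\qquad(|z|=1).
\end{equation}
The rational function $f_+(\rho z)+f_-(z/\rho)$ has at most $\nu$ poles in the disc and none on the circle. Lemma \ref{lem:trunc} gives $|f_-(z/\rho)|\leq4\nu\varepsilon$, and therefore
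\[
|f_+(\rho z)-\Hd(\rho z)|\leq(4\nu+2)\varepsilon .
\]
The maximum principle gives $|H(z)-f_+(\rho z)|\leq\varepsilon$, and the derivative bound gives $|\Hd(\rho z)-\Hd(z)|\leq\varepsilon$. Adding the three estimates proves \emph{b)}.

If $R$ has real coefficients, then so do the functions $a$ and $b$ used in both parts, and Remark \ref{rem:real} gives a real model.
\end{proof}

\end{appendices}

\begin{thebibliography}{99}
\small
\bibitem{anderson} B.~D.~O. Anderson, S.~Dasgupta, P.~Khargonekar, F.~J. Kraus, and M.~Mansour, \emph{Robust strict positive realness: characterization and construction}, IEEE Trans. Circuits Syst., 37 (1990).
\bibitem{borwein} P.~Borwein and T.~Erd\'elyi, \emph{Sharp extensions of Bernstein's inequality to rational spaces}, Mathematika, 43 (1996).
\bibitem{boulle} N.~Boull\'e, A.~Herremans, and D.~Huybrechs, \emph{Multivariate rational approximation of functions with curves of singularities}, arXiv:2312.13202.
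\bibitem{stabaaa} T.~Bradde, S.~Grivet-Talocia, Q.~Aumann, and I.~V. Gosea, \emph{A modified AAA algorithm for learning stable reduced-order models from data}, arXiv:2312.16978.
\bibitem{bradde} T.~Bradde, S.~Grivet-Talocia, A.~Zanco, and G.~C. Calafiore, \emph{Data-driven extraction of uniformly stable and passive parameterized macromodels}, IEEE Access, 10 (2022).
\bibitem{carlucci} A.~Carlucci, \emph{Stability enforcement in multivariate rational approximation of parametric transfer functions}, arXiv:2605.24215 (2026).
\bibitem{paaa} A.~Carracedo Rodriguez, L.~Balicki, and S.~Gugercin, \emph{The p-AAA algorithm for data driven modeling of parametric dynamical systems}, arXiv:2003.06536.
\bibitem{glover} K.~Glover, \emph{All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control, 39 (1984).
\bibitem{gonchar} A.~A. Gonchar, \emph{Zolotarev problems connected with rational functions}, Math. USSR-Sb., 7 (1969).
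\bibitem{li} X.~Li, R.~N. Mohapatra, and R.~S. Rodriguez, \emph{Bernstein-type inequalities for rational functions with prescribed poles}, J. London Math. Soc., 51 (1995).
\bibitem{megretski} A.~Megretski, \emph{H-infinity model reduction with guaranteed suboptimality bound}, in Proc. American Control Conference, 2006.
\bibitem{mullis} C.~T. Mullis and R.~A. Roberts, \emph{The use of second-order information in the approximation of discrete-time linear systems}, IEEE Trans. Acoust. Speech Signal Process., 24 (1976).
\bibitem{newman} D.~J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J., 11 (1964).
\bibitem{sk} C.~K. Sanathanan and J.~Koerner, \emph{Transfer function synthesis as a ratio of two complex polynomials}, IEEE Trans. Automat. Control, 8 (1963).
\bibitem{schwerdtner} P.~Schwerdtner and M.~Schaller, \emph{Structured optimization-based model order reduction for parametric systems}, arXiv:2209.05101.
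\bibitem{sootla} A.~Sootla, K.~C. Sou, and A.~Rantzer, \emph{Parametrized model reduction based on semidefinite programming}, Automatica, 49 (2013).
\bibitem{sou} K.~C. Sou, A.~Megretski, and L.~Daniel, \emph{A quasi-convex optimization approach to parameterized model order reduction}, IEEE Trans. Comput.-Aided Design Integr. Circuits Syst., 27 (2008).
\bibitem{triverio} P.~Triverio, S.~Grivet-Talocia, and M.~S. Nakhla, \emph{A parameterized macromodeling strategy with uniform stability test}, IEEE Trans. Adv. Packag., 32 (2009).
\bibitem{vangestel} T.~Van Gestel, J.~A.~K. Suykens, P.~Van Dooren, and B.~De Moor, \emph{Identification of stable models in subspace identification by using regularization}, IEEE Trans. Automat. Control, 46 (2001).
\bibitem{zanco} A.~Zanco, S.~Grivet-Talocia, T.~Bradde, and M.~De Stefano, \emph{Uniformly stable parameterized macromodeling through positive definite basis functions}, IEEE Trans. Compon. Packag. Manuf. Technol., 10 (2020).
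\end{thebibliography}

\end{document}
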